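\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}

\title{How Many Attention Heads Does Sparse Token Regression Need?\\ An Exact Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $q$-sparse token regression, each output depends on $q$ out of $N$ tokens in $\R^d$, whose positions are named in the prompt. Mousavi-Hosseini, Sanford, Wu and Erdogdu proved that a single-layer Transformer with $q$ heads learns this model from $\mathrm{polylog}(N)$ samples, and stated that $q$ heads are also necessary. We determine the exact number of heads for their architecture, with Gaussian tokens, random sign encodings of dimension $\kappa\log N$, and weights of size $N^{o(1)}$. For fixed $q,d$ and large $N$ it is
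\[
H^*=\max\Big\{\min(q,d),\ \Big\lceil \frac{qd}{d+k-1}\Big\rceil\Big\},
\]
where $k\approx\kappa/2$ is an explicit integer. This is less than $q$ whenever $d<q$. When $\kappa>2q$, a single head learns every square-integrable function of $q$ scalar tokens. The sample complexity with $H^*$ heads is still polylogarithmic in $N$, and for each smaller number of heads we compute the exact limiting risk of a quadratic link. The saving arises because attention weights carry data, which the feedforward layer can read from the averaged positional encodings.
\end{abstract}

\section{Introduction}

Multi-head attention \cite{VSP} is often explained by saying that each head fetches one token, so that a computation on $q$ tokens takes $q$ heads. The $q$-sparse token regression ($q$STR) model of \cite{MSWE} is a natural place to test this explanation. The prompt says which $q$ tokens are needed, and the label is an arbitrary function of them. That work separates Transformers from feedforward and recurrent networks using a construction with one head per token. Its abstract and informal main theorem add that no Transformer with fewer heads can learn the model.

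The formal lower bounds of \cite{MSWE} prove less. For general attention matrices they give $H\ge qd/(q+d)$ heads, which says nothing for scalar tokens. The bound $H\ge q$ is proved only when the query-key matrix has no entries coupling the positional encodings to the data. This restriction looks harmless, since retrieval by position has no evident use for such entries. We remove it and ask:
\begin{center}
\emph{Can one attention layer retrieve $q$ tokens with fewer than $q$ heads,\\ and if so, exactly how many does it need?}
\end{center}

To see why it might, take two scalar tokens $x_{t_1},x_{t_2}$ with positional encodings $\omega_{t_1},\omega_{t_2}$. Let one head select both positions, and add $x_j$ to the score of position $j$. The two attention weights then satisfy $\alpha_1/\alpha_2=e^{x_{t_1}-x_{t_2}}$. The positional part of the output, $\alpha_1\omega_{t_1}+\alpha_2\omega_{t_2}$, reveals the weights and hence $x_{t_1}-x_{t_2}$. The data part is $\alpha_1x_{t_1}+\alpha_2x_{t_2}$. These two equations determine both tokens. We find how far this mechanism goes, and prove that no other use of the layer goes further with weights of subpolynomial size.

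\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
& Setting & Heads necessary & Heads sufficient\\
\midrule
\cite{MSWE} & No coupling of positions and data & $q$ & $q$\\
\cite{MSWE} & General attention & $qd/(q+d)$ & $q$\\
This work & General attention, any weights, $\kappa>2q$ & $\min(q,d)$ & $\min(q,d)$\\
This work & General attention, weights $N^{o(1)}$ & $H^*$ & $H^*$\\
\bottomrule
\end{tabular}
\caption{Number of heads for $q$STR with encodings of dimension $\kappa\log N$. The last two rows follow from Proposition~\ref{prop:any} and Theorems~\ref{thm:lower} and~\ref{thm:upper}.}
\label{tab}
\end{table}

\subsection{Our Contributions}

Arrange the relevant tokens as the rows of a matrix $X\in\R^{q\times d}$. Each head measures one combination of the rows of $X$ through its values. It also measures one combination of the columns through its keys, but only on the rows that it can single out from the $N$ positions. We identify a sharp threshold for the number $k$ of such rows. A head then supplies at most $d+k-1$ independent linear equations in $X$, and we show that a two-layer ReLU network can make use of all of them. The resulting picture is as follows (see also Table~\ref{tab}).

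\begin{theorem}[Informal]\label{thm:main}
Fix $q$ and $d$, let the encodings have dimension $\kappa\log N$, and let $N\to\infty$. There is an explicit integer $k\ge2$, within $1.2$ of $\kappa/2$, such that $H^*=\max\{\min(q,d),\lceil qd/(d+k-1)\rceil\}$ has these properties.
\begin{itemize}
\item With $H\ge H^*$ heads and weights of size $N^{o(1)}$, empirical risk minimization learns every square-integrable link function from $\mathrm{polylog}(N)$ samples.
\item With $H<H^*$ heads, there are links for which no Transformer with weights of size $N^{o(1)}$ does noticeably better than predicting zero. If $H<\min(q,d)$, this holds for weights of any size.
\item For the squared norm link, normalized to variance one, the best risk with $H$ heads and weights of size $N^{o(1)}$ converges to
\[
\max\Big\{\Big(1-\frac Hq\Big)_+\Big(1-\frac Hd\Big)_+,\ 1-\frac{H(d+k-1)}{qd}\Big\}.
\]
\end{itemize}
\end{theorem}

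In particular, $q$ heads are necessary if and only if $d\ge q$. This corrects the informal statement in \cite{MSWE}. It does not contradict the formal propositions there.

\subsection{Related Work}

The closest work is \cite{MSWE}. We take from it the model, the architecture, the quadratic hard link, and the idea of lower bounding the risk by conditioning a Gaussian on the linear measurements made by the heads.

\paragraph{Number of Heads.}
One head computes the average of $q$ tokens with embedding dimension $O(d+q\log N)$ \cite{SHT}, and gradient descent finds such a solution \cite{WWHL}. Selecting several positions at once with nearly orthogonal encodings comes from these works. Averaging, however, does not require telling the selected tokens apart. For targets built from several minima over the sequence, \cite{YJB} show that too few heads force a very large feedforward layer, and that one head suffices when the token embedding has dimension $Nd$. Exact head counts for parity in attention-only models are given in \cite{RST}. Trade-offs of heads against rank, or against dimension and precision, appear in \cite{AYB,HX}. These results concern other tasks, and we know of no previous improvement on the range $qd/(q+d)\le H\le q$ for $q$STR.

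\paragraph{Techniques.}
Reading a number from the normalization of attention is used for counting in \cite{WGY,YKG}. Thresholds of order $2k\log N$ are familiar from support recovery by correlation \cite{FRG}. Our converse must hold for every query that is linear in the encodings. Its proof uses exponential tilting of halfspaces, as in the study of random $\pm1$ polytopes \cite{DFM}, and the restriction of a dense set to a subcube on which it is well spread, as in communication complexity \cite{GLM}.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\sigma(x)=x_+=\max(x,0)$. Norms are Euclidean or Frobenius, and logarithms are natural. Limits are taken as $N\to\infty$. Implicit constants may depend on $q,d,H,\kappa$, the link and the accuracy, but not on $N$.

\section{Problem Setup}

\paragraph{Statistical Model.}
\begin{definition}[$q$STR, \cite{MSWE}]
A prompt consists of tokens $x_1,\dots,x_N\in\R^d$ and index tuples $\mathbf t_1,\dots,\mathbf t_N\in[N]^q$. For a link $g:\R^{q\times d}\to\R$, the label at position $i$ is $y_i=g(x_{t_{i1}},\dots,x_{t_{iq}})$. The model is \emph{simple} if all the tuples $\mathbf t_i$ are equal.
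\end{definition}

\begin{assumption}\label{as:data}
The tokens are i.i.d.\ $\mathcal N(0,I_d)$ and independent of the indices, and $\E y_i^2<\infty$. Each $\mathbf t_i$ is uniform on $[N]^q$. The tuples are either independent or all equal.
\end{assumption}

The quadratic link is $g_{\rm sq}(X)=(\|X\|^2-qd)/\sqrt{2qd}$, which has mean zero and variance one.

\paragraph{Architecture.}
Let $\omega_j=\xi_j/\sqrt{d_e}$ with $\xi_j\in\{\pm1\}^{d_e}$, and embed position $j$ as $z_j=(x_j,\omega_j,\omega_{t_{j1}},\dots,\omega_{t_{jq}})$. At position $i$, head $h\in[H]$ outputs
\[
o_h=\sum_{j=1}^N\alpha_{hj}z_j,\qquad \alpha_{hj}=\frac{\exp\ip{z_i}{W_{\rm QK}^{(h)}z_j}}{\sum_{j'}\exp\ip{z_i}{W_{\rm QK}^{(h)}z_{j'}}}.
\]
The prediction $\hat y_i$ is obtained by applying a two-layer ReLU network of width $m$ to $o=(o_1,\dots,o_H)$ and clipping the result to $[-B,B]$. We write $\Theta$ for the vector of all weights. This is the model of \cite[Section 3]{MSWE} with the output clipping suggested there. We have absorbed their factor $\sqrt{d/q}$ on the encodings into the weights. Our lower bounds allow a general \emph{readout} $\hat y_i=f(o,z_i)$, which covers deeper networks and skip connections.

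\paragraph{Positional Encoding.}
Let $S_r$ be a sum of $r$ independent uniform signs, and define
\[
J_r=\sup_{\lambda\ge0}\big\{\lambda-\E\log\cosh(\lambda S_r)\big\}.
\]
The sequence $1/J_r$ is nondecreasing and satisfies $2r-2.4\le 1/J_r\le 2r$ (Lemma~\ref{lem:J}). Its values at $r=2,3,4$ are $2/\log2\approx2.89$, about $5.09$, and about $7.08$.

\begin{assumption}\label{as:enc}
The vectors $\xi_j$ are drawn once, uniformly and independently of each other and of the data. Their dimension satisfies $d_e/\log N\to\kappa\in(2/\log 2,\infty)$, where $\kappa J_r\neq1$ for all $r$.
\end{assumption}

The value $2/\log2$ is the threshold for the $N$ encodings to be distinct with high probability. For $\kappa>16$, Hoeffding's inequality also gives the condition $|\ip{\omega_i}{\omega_j}|\le1/2$ of \cite{MSWE}. The weights may depend arbitrarily on the encodings. We set
\begin{equation}\label{eq:defs}
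k=\max\{r:\kappa J_r>1\},\qquad \Delta(H)=\max\big\{(q-H)_+(d-H)_+,\ qd-H(d+k-1)\big\}.
\end{equation}
Then $H^*$ is the least $H$ with $\Delta(H)=0$. Since $k\ge2$, we have $H^*<q$ exactly when $d<q$. If $\kappa>2q$, then $k\ge q$ and $H^*=\min(q,d)$.

\paragraph{Empirical Risk Minimization.}
The risk is $\risk=\frac1N\sum_i\E(\hat y_i-y_i)^2$, with the encodings held fixed. The learner receives $n$ independent prompts, each labeled at one uniformly random position. We denote by $\hat\Theta$ any minimizer of the empirical squared loss over $\{\|\Theta\|\le R\}$.

\section{Transformers with Too Few Heads}\label{sec:lower}

\subsection{Fewer than $\min(q,d)$ heads never suffice}

We begin with a bound that needs no assumption on the encodings or the weights.

\begin{proposition}\label{prop:any}
Under Assumption~\ref{as:data} with link $g_{\rm sq}$, for all encodings, all attention matrices and every measurable readout,
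\[
\risk\ge\Big(1-\frac{q^2}{N}\Big)\Big(1-\frac Hq\Big)_+\Big(1-\frac Hd\Big)_+.
\]
\end{proposition}

The reason is that $H$ row combinations and $H$ column combinations of $X$ overlap in $H^2$ dimensions, and leave a $(q-H)\times(d-H)$ block unobserved. Accounting for the overlap raises the necessary number of heads from $qd/(q+d)$ to $\min(q,d)$. The proof is in Appendix~\ref{app:any}.

\subsection{A head sees at most $k$ tokens}

Fix a position $i$, and split the score of head $h$ as
\begin{equation}\label{eq:split}
\ip{z_i}{W^{(h)}_{\rm QK}z_j}=\ip{w_h}{x_j}+\ip{a_h}{\xi_j}+\ip{a_h'}{(\xi_{t_{j1}},\dots,\xi_{t_{jq}})},
\end{equation}
where $w_h,a_h,a_h'$ are linear functions of $z_i$. For $\gamma>0$, say that head $h$ \emph{sees} position $j$ if fewer than $N^\gamma$ positions $j'$ satisfy $\ip{a_h}{\xi_{j'}}\ge\ip{a_h}{\xi_j}$. Let $V_h$ be the set of $l\in[q]$ such that head $h$ sees $t_{il}$.

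\begin{proposition}\label{prop:see}
Under Assumptions~\ref{as:data} and~\ref{as:enc}, there is $\gamma=\gamma(\kappa)>0$ such that, with probability $1-o(1)$ over the encodings,
\[
\sup_{i,\,W_{\rm QK}^{(h)}}\PP(|V_h|>k)=o(1).
\]
\end{proposition}

A token that a head does not see receives polynomially small attention, whatever the other two terms of \eqref{eq:split} may be. This leads to our main lower bound.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:data} and~\ref{as:enc}, there is $c_0=c_0(\kappa)>0$ such that the following hold with probability $1-o(1)$ over the encodings, uniformly over all attention matrices and all readouts that are $N^{c_0}$-Lipschitz in $o$.
\begin{enumerate}
\item For the link $g_{\rm sq}$, we have $\risk\ge\Delta(H)/(qd)-o(1)$.
\item If $H<H^*$, then for the link $\sqrt2\cos(\vartheta\|X\|^2)$ with fixed $\vartheta>0$, we have $\risk\ge\E y_i^2-1/\vartheta-o(1)$.
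\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} The theorem covers every Transformer with $\|\Theta\|\le N^{c_0/2}$, of any width and however it was trained. In the second part, $\E y_i^2$ is the risk of predicting zero, and it tends to $1$ as $\vartheta\to\infty$. If $H<\min(q,d)$, the second part holds without the Lipschitz condition.

\medskip
The main difficulty is Proposition~\ref{prop:see}. The rate $J_r$ describes the obvious query, the sum of the $r$ target encodings, and we must show that no other linear query is better. Suppose one were better on a set of target encodings of constant probability. We construct a point $v$, deep inside the cube, whose difference from the mean of the targets is nearly uncorrelated on that set with every linear function. The query therefore cannot consistently rank the targets above $v$. On the other hand, every halfspace containing $v$ contains polynomially many of the $N$ encodings. The details are in Appendices~\ref{app:see} and~\ref{app:lower}.

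\section{Learning with Fewer than $q$ Heads}\label{sec:upper}

We now show that the lower bound is attained, and with few samples.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:data} and~\ref{as:enc} hold, and fix $H$, $g$ and $\varepsilon>0$. There are constants $B,C$ with the following property. Let
\[
m=\lceil(\log N)^C\rceil,\qquad R=\exp\big((\log N)^{3/4}\big),\qquad n\ge(\log N)^{C+3}.
\]
For all large $N$, with probability at least $1-\varepsilon$ over the encodings and the training set:
\begin{enumerate}
\item if $H\ge H^*$, then $\risk(\hat\Theta)\le\varepsilon$;
\item if $g=g_{\rm sq}$, then $\risk(\hat\Theta)\le\Delta(H)/(qd)+\varepsilon$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:lower}, this gives the exact risk.

\begin{corollary}
Under the same assumptions, let $g=g_{\rm sq}$ and $\exp((\log N)^{3/4})\le R\le N^{c_0/2}$. The infimum of $\risk$ over all widths, all clipping levels and all $\|\Theta\|\le R$ converges in probability to $\Delta(H)/(qd)$.
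\end{corollary}

In the construction, head $h$ places almost all of its attention on the $h$th relevant token, and so copies it. It places vanishing weights, on well separated scales, on up to $k-1$ other relevant tokens. The logarithm of each small weight encodes one linear function of that token. Every attention pattern is thus asymptotically one-hot, although the layer transmits more tokens than it has heads.

Two obstacles remain for the feedforward layer. It does not receive the indices, and it has only one hidden layer. We show that a single affine function of $o$ can both test a guess about a few bits of the relevant encodings and compare all the small weights with thresholds. The proof is in Appendix~\ref{app:upper}.

The growing width in Theorem~\ref{thm:upper} is used only to correct for inner products between different encodings. When these cancel or are negligible, a smaller network suffices.

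\begin{proposition}\label{prop:small}
Theorem~\ref{thm:upper} holds with $m$ independent of $N$, with $R=\mathrm{polylog}(N)$ and with $n\ge(\log N)^6$ in each of the following cases.
\begin{enumerate}
\item[(a)] We replace $k$ by $2$ in $\Delta(H)$ and $H^*$.
\item[(b)] We take random sign encodings with $d_e=\lceil\log^2N\rceil$, and replace $k$ by $q$.
\end{enumerate}
\end{proposition}

By (a), fewer than $q$ heads suffice whenever $d<q$, even with the polylogarithmic weight norms used in \cite{MSWE}. By (b) and Proposition~\ref{prop:any}, at such norms and $d_e=\lceil\log^2N\rceil$ the exact count is $\min(q,d)$.

\section{Conclusion}

The number of heads needed for $q$STR is set jointly by the sparsity, the token dimension and the encoding dimension. Longer encodings substitute for heads at an exactly computable rate, until the count reaches $\min(q,d)$. Beyond that point they cannot reduce it.

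Our results hold for fixed $q$ and $d$, and we do not show that the sample complexity with fewer than $q$ heads is polynomial in these parameters. For $\min(q,d)\le H<H^*$, we have not ruled out readouts with Lipschitz constant above $N^{c_0}$. It also remains open whether gradient-based training learns to transmit data through attention weights.

\appendix

\section{Proofs of Section~\ref{sec:lower}}

Throughout the appendices we fix a position $i$, write $t_l=t_{il}$, and let $X$ have rows $X_l=x_{t_l}$. Let $\mathcal D$ be the event that $i,t_1,\dots,t_q$ are distinct. Then $\PP(\mathcal D)\ge1-q^2/N$. All estimates are uniform in $i$.

\subsection{Proof of Proposition~\ref{prop:any}}\label{app:any}

We prove a more general lemma, which is also used for Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:cond}
Let $V_1,\dots,V_H\subseteq[q]$ be any sets determined by $(x_i,\mathbf t_i)$. Let $\tilde o_h$ be the output of head $h$ when the positions $t_l$ with $l\notin V_h$ are removed from its softmax. There is a $\sigma$-field $\mathcal G$ containing $\mathcal D$ such that, on $\mathcal D$:
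\begin{enumerate}
\item $z_i$, the sets $V_h$, and $\tilde o=(\tilde o_1,\dots,\tilde o_H)$ are determined by $\mathcal G$;
\item given $\mathcal G$, the variable $\|X\|^2$ is a constant plus a $\chi^2_\nu$ variable, where $\nu\ge(q-H)_+(d-H)_+$;
\item $\nu\ge\Delta(H)$ whenever $|V_h|\le k$ for all $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
We reveal information in three stages. First reveal all indices and all tokens outside positions $t_1,\dots,t_q$. On $\mathcal D$, this fixes $z_i$, the sets $V_h$ and the vectors in \eqref{eq:split}, and $X$ remains standard Gaussian.

Next reveal the projection of $X$ onto $U_0=\mathrm{span}\{\mathbf e_lw_h^\top:h\in[H],\,l\in V_h\}$, where $\mathbf e_l$ is the standard basis of $\R^q$. This fixes all the modified attention weights. Let $\tilde\alpha_h\in\R^q$ list those of head $h$ on $t_1,\dots,t_q$. It is supported on $V_h$.

Finally reveal the projection of $X$ onto $U=U_1+\dots+U_H$, where
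\[
U_h=\mathrm{span}\{\mathbf e_lw_h^\top:l\in V_h\}+\{\tilde\alpha_hv^\top:v\in\R^d\}.
\]
This fixes each $X^\top\tilde\alpha_h$, and hence $\tilde o$. Let $\mathcal G$ be generated by everything revealed. The space $U$ contains $U_0$ and is determined after the second stage, when the projection of $X$ onto $U_0^\perp$ is still standard Gaussian. Given $\mathcal G$, the projection onto $U^\perp$ is therefore standard Gaussian, and we take $\nu=\dim U^\perp$.

The space $U^\perp$ contains $uv^\top$ whenever $u$ is orthogonal to all $\tilde\alpha_h$ and $v$ is orthogonal to all $w_h$. This gives $\nu\ge(q-H)_+(d-H)_+$. Now suppose $|V_h|\le k$. If $V_h=\emptyset$ or $w_h=0$, then $\dim U_h\le d$. Otherwise the two summands of $U_h$ share the nonzero matrix $\tilde\alpha_hw_h^\top$. In both cases $\dim U_h\le d+k-1$, which proves the last claim.
\end{proof}

To prove Proposition~\ref{prop:any}, take $V_h=[q]$, so that $\tilde o=o$. On $\mathcal D$ the prediction is determined by $\mathcal G$, while $\mathrm{Var}(g_{\rm sq}(X)\mid\mathcal G)=\nu/(qd)$. Taking expectations gives the bound. \qed

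\subsection{Proof of Proposition~\ref{prop:see}}\label{app:see}

For $a,v\in\R^{d_e}$, let $\pi(a,v)=\PP(\ip a\xi\ge\ip av)$, where $\xi$ is uniform on $\{\pm1\}^{d_e}$. For $x\in[-1,1]$, let
\[
I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)\in[0,\log2].
\]
We first bound the power of linear queries on the whole cube.

\begin{lemma}\label{lem:linear}
Fix $r\ge3$ and $\gamma'>0$. Let $\Xi$ be a uniform $r\times d_e$ sign matrix with rows $\zeta_1,\dots,\zeta_r$. For an affine map $a:\R^{r\times d_e}\to\R^{d_e}$, define
\[
E_a=\big\{\Xi:\ \pi(a(\Xi),\zeta_l)<e^{-(J_r+\gamma')d_e}\text{ for all }l\in[r]\big\}.
\]
Then $\sup_a\PP(E_a)\to0$ as $d_e\to\infty$.
\end{lemma}

\begin{proof}
Since $\E|S_r|>1$, the supremum defining $J_r$ is attained at some $\lambda\in(0,\infty)$, where $\E[S_r\tanh\lambda S_r]=1$. The identity $I(\tanh x)=x\tanh x-\log\cosh x$ gives $\E I(\tanh\lambda S_r)=J_r$. Let $s_c$ be the sum of column $c$ of $\Xi$, and put
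\[
u_c=\tanh(\lambda s_c)-s_c/r\in[-1,1].
\]
This is an odd function of column $c$, and by symmetry $\E[\zeta_{lc}u_c]=1/r-1/r=0$. Its Fourier expansion therefore has only terms of degree at least three.

Suppose the lemma fails, so that for some $\delta>0$ and infinitely many $d_e$ there is $a$ with $\PP(E_a)\ge2\delta$. Let $E$ be the subset of $E_a$ on which
\begin{equation}\label{eq:typical}
\textstyle\sum_cI(\tanh\lambda s_c)\le(J_r+\gamma'/4)d_e.
\end{equation}
By the law of large numbers, $\PP(E)\ge\delta$ for large $d_e$.

\emph{Step 1: restriction to a subcube.} Among all assignments of values to a set $F$ of columns, choose one that maximizes $\PP(E\mid\text{assignment})\,(1+d_e^{-1/2})^{-|F|}$. Let $\PP'$ be the uniform law on the resulting subcube, and let $\mu=\PP'(\cdot\mid E)$. Call the columns outside $F$ free. Comparison with the empty assignment gives $|F|=O(\sqrt{d_e})$ and $d\mu/d\PP'\le1/\delta$. By maximality, the law under $\mu$ of any $j$ free columns has density at most $(1+d_e^{-1/2})^j$ relative to the uniform law. For bounded $j$, it is thus within $o(1)$ of uniform in total variation.

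\emph{Step 2: affine functions remain large under $\mu$.} Write $\|\cdot\|_2$ for the norm of $L^2(\PP')$, and let $\rho=\delta^2/60$. We claim that for large $d_e$, every affine function $\phi$ of the free bits satisfies
\begin{equation}\label{eq:anti}
\E_\mu|\phi|\ge(\rho/2)\|\phi\|_2.
\end{equation}
Normalize $\|\phi\|_2=1$. Write $\phi=\phi_1+\phi_2$, where $\phi_2$ collects the nonconstant terms with coefficients smaller than $\rho$ in absolute value.

If $\|\phi_2\|_2\ge\delta/10$, condition on the bits in $\phi_1$. The Berry--Esseen theorem gives $\PP'(|\phi|\le\rho)\le3\rho/\|\phi_2\|_2\le\delta/2$. Hence $\mu(|\phi|\le\rho)\le1/2$, and \eqref{eq:anti} follows.

Otherwise $\E_\mu|\phi_2|\le\|\phi_2\|_2/\delta\le1/10$. The function $\phi_1$ depends on at most $\rho^{-2}$ bits and is bounded by $1+1/\rho$. Step 1 and Khintchine's inequality give $\E_\mu|\phi_1|\ge\|\phi_1\|_2/\sqrt3-o(1)\ge1/2$, and \eqref{eq:anti} follows again.

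\emph{Step 3: decorrelation.} Let $a_c$ be the $c$th coordinate of $a(\Xi)$. For distinct free columns $c,c'$, the product $u_cu_{c'}$ has only terms of degree at least six, while $a_ca_{c'}$ has degree at most two. The functions $a_cu_c/\|a_c\|_2$, for free $c$ with $\|a_c\|_2\ne0$, are therefore orthogonal in $L^2(\PP')$. They have norm at most one, so Bessel's inequality gives
\[
\sum_c\frac{(\E_\mu[a_cu_c])^2}{\|a_c\|_2^2}\le\Big\|\frac{d\mu}{d\PP'}\Big\|_2^2\le\frac1\delta.
\]
Fix $\theta\in(0,2/r]$ so small that $\tanh(\lambda r)+2\theta\le1$ and $I(x\pm\theta)\le I(x)+\gamma'/4$ for $|x|\le\tanh(\lambda r)$. By \eqref{eq:anti}, all but $O(1)$ free columns satisfy
\begin{equation}\label{eq:good}
|\E_\mu[a_cu_c]|\le\theta\,\E_\mu|a_c|.
\end{equation}
Call these columns good.

\emph{Step 4: a deep point that scores as well as a target.} Define $v=v(\Xi)$ by
\[
v_c=\tanh(\lambda s_c)+\theta\,\mathrm{sign}(a_c)\quad\text{for good }c,\qquad v_c=s_c/r\quad\text{otherwise}.
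\]
With $\bar\zeta=\frac1r\sum_l\zeta_l$, inequality \eqref{eq:good} yields
\[
\E_\mu\ip{a(\Xi)}{v-\bar\zeta}=\sum_{c\text{ good}}\big(\E_\mu[a_cu_c]+\theta\,\E_\mu|a_c|\big)\ge0.
\]
So there are $\Xi\in E$ and $l\in[r]$ with $\ip{a(\Xi)}{v}\ge\ip{a(\Xi)}{\zeta_l}$. By \eqref{eq:typical}, this $v$ satisfies $\sum_cI(v_c)\le(J_r+\gamma'/2)d_e+O(\sqrt{d_e})$. Each $v_c$ is either $\pm1$ or at most $1-\theta$ in absolute value. Lemma~\ref{lem:tilt} now gives
\[
\pi(a(\Xi),\zeta_l)\ge\pi(a(\Xi),v)\ge\exp\big(-(J_r+\gamma'/2)d_e-O(\sqrt{d_e})\big).
\]
For large $d_e$ this contradicts $\Xi\in E_a$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:see}.}
Let $r=k+1\ge3$. Since $\kappa J_r<1$, we can choose $\gamma,\gamma'>0$ with $\kappa(J_r+\gamma')=1-3\gamma$. There is nothing to prove if $r>q$. Otherwise we pass from the cube to the $N$ sampled encodings. Recall that $L$ linear forms in $p$ variables have at most $(2L+1)^p$ sign patterns.

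First, the cube has $\exp(O(d_e^2))$ distinct intersections with halfspaces. For large $N$ we have $e^{-(J_r+\gamma')d_e}\ge N^{-1+2\gamma}$. By a Chernoff bound and a union bound, with probability $1-o(1)$, every halfspace of measure at least $e^{-(J_r+\gamma')d_e}$ contains $\xi_j$ for at least $N^\gamma$ positions $j$. On this event, if head $h$ sees $j$, then $\pi(a_h,\xi_j)<e^{-(J_r+\gamma')d_e}$.

Second, $E_a$ is determined by the signs of $\ip{a(\Xi)}{\xi-\zeta_l}$ over all $\Xi,\xi,l$. These are $r2^{(r+1)d_e}$ linear forms in the $O(d_e^2)$ coefficients of $a$, so there are $\exp(O(d_e^3))$ distinct sets $E_a$. For each of them, consider the fraction of tuples $(j_1,\dots,j_r)\in[N]^r$ with $(\xi_{j_1},\dots,\xi_{j_r})\in E_a$. Its mean is at most $\PP(E_a)+r^2/N$, and changing one encoding changes it by at most $r/N$. By McDiarmid's inequality, it exceeds its mean by $N^{-1/4}$ with probability at most $\exp(-2\sqrt N/r^2)$. By a union bound and Lemma~\ref{lem:linear}, with probability $1-o(1)$ all these fractions are uniformly $o(1)$.

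Fix encodings with both properties and a set $Q\subseteq[q]$ of size $r$. Condition on $x_i$ and on $(t_l)_{l\notin Q}$. Then $a_h$ is an affine function of $(\xi_{t_l})_{l\in Q}$, and $(t_l)_{l\in Q}$ is uniform on $[N]^r$. Hence $\PP(Q\subseteq V_h)=o(1)$, uniformly over $i$ and the attention matrix. A union bound over $Q$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix encodings as in Proposition~\ref{prop:see}, and let $V_h$ be the sets of seen tokens. Condition on $(x_i,\mathbf t_i)$ such that $\mathcal D$ holds. For $l\notin V_h$, the set
\[
T=\{j\ne i:\ip{a_h}{\xi_j}\ge\ip{a_h}{\xi_{t_l}}\}
\]
contains $t_l$ and has at least $N^\gamma-1$ elements. Let $\chi_j$ be the sum of the first and third terms of \eqref{eq:split}. Under either index distribution, the variables $\chi_j$ with $j\ne i$ are conditionally i.i.d. By exchangeability,
\[
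\E[\alpha_{h,t_l}\mid x_i,\mathbf t_i]\le\E\Big[\frac{e^{\chi_{t_l}}}{\sum_{j\in T}e^{\chi_j}}\,\Big|\,x_i,\mathbf t_i\Big]=\frac1{|T|}\le\frac1{N^\gamma-1}.
\]
Define $\tilde o$ as in Lemma~\ref{lem:cond}, and let $Z=1+\max_j\|z_j\|$, so that $\E Z^4=O(\log^2N)$. On $\mathcal D$ we have $\|o_h-\tilde o_h\|\le2Z\sum_{l\notin V_h}\alpha_{h,t_l}$, and the sum is at most one. The Cauchy--Schwarz inequality gives
\[
\E[\ind_{\mathcal D}\|o-\tilde o\|^2]=O(N^{-\gamma/2}\log N).
\]
With $c_0=\gamma/5$, it follows that $\E[\ind_{\mathcal D}(f(o,z_i)-f(\tilde o,z_i))^2]=o(1)$.

On $\mathcal D$, the variable $f(\tilde o,z_i)$ is determined by $\mathcal G$. By the triangle inequality in $L^2$,
\[
\big(\E(\hat y_i-y_i)^2\big)^{1/2}\ge\big(\E[\ind_{\mathcal D}\mathrm{Var}(y_i\mid\mathcal G)]\big)^{1/2}-o(1).
\]
By Proposition~\ref{prop:see} and Lemma~\ref{lem:cond}, $\nu\ge\Delta(H)$ with probability $1-o(1)$. For $g_{\rm sq}$ the conditional variance is $\nu/(qd)$, which proves the first part.

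If $H<H^*$, then $\Delta(H)\ge1$. When $\nu\ge1$, the characteristic function of $\chi^2_\nu$ shows that the cosine link satisfies $\E[y_i\mid\mathcal G]^2\le2(1+4\vartheta^2)^{-\nu/2}\le1/\vartheta$. This proves the second part. If $H<\min(q,d)$, we may instead take $V_h=[q]$. Then $\nu\ge1$ and $\tilde o=o$, so no Lipschitz bound is needed. \qed

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

We may assume $H\le q$, since further heads can be ignored. Until Appendix~\ref{app:gen}, we condition on indices for which $\mathcal D$ holds, and take probabilities over both the tokens and the encodings. Write $\zeta_l=\xi_{t_l}$. These vectors are independent and uniform.

\subsection{The Measurements}

Let $\bar d=\min(H,d)$ and $K=\min\{H(k-1),(q-H)\bar d\}$. For $e\in[K]$, let \emph{edge} $e$ join head $h(e)=1+((e-1)\bmod H)$ to token $l(e)=H+\lceil e/\bar d\rceil$. Each head has at most $k-1$ edges. Each token has at most $\bar d$ edges, and these lead to distinct heads. Put
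\[
Q_h=\{h\}\cup\{l(e):h(e)=h\},\qquad Q=Q_1\cup\dots\cup Q_H.
\]
Choose unit vectors $w_1,\dots,w_H\in\R^d$ such that any $\bar d$ of them are linearly independent. The linear map
\[
\mathcal M(X)=\big(X_1,\dots,X_H,\ (\ip{w_{h(e)}}{X_{l(e)}})_{e\in[K]}\big)
\]
has rank $Hd+K=qd-\Delta(H)$. Let $g^*=\E[g(X)\mid\mathcal M(X)]$. Then
\begin{equation}\label{eq:target}
\E(g-g^*)^2=0\quad\text{if }H\ge H^*,\qquad \E(g-g^*)^2=\frac{\Delta(H)}{qd}\quad\text{if }g=g_{\rm sq}.
\end{equation}
It remains to approximate and learn $g^*$.

\subsection{The Attention Layer}

\begin{lemma}\label{lem:select}
There is $\gamma_0>0$ such that, with probability $1-o(1)$, we have $\sum_{l\in Q_h}\ip{\omega_{t_l}}{\omega_j}\le1-\gamma_0$ for all $h$ and all $j\notin\{t_l:l\in Q_h\}$.
\end{lemma}

\begin{proof}
Let $r=|Q_h|\le k$. As $\kappa J_r>1$, there are $\lambda,\gamma_0>0$ with $\kappa\big(\lambda(1-\gamma_0)-\E\log\cosh\lambda S_r\big)>1$. Condition on $(\zeta_l)_{l\in Q_h}$, and put $s_c=\sum_{l\in Q_h}\zeta_{lc}$. By the Chernoff bound, a given $j$ violates the inequality with probability at most
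\[
\exp\Big(-\lambda(1-\gamma_0)d_e+\sum_c\log\cosh\lambda s_c\Big).
\]
By the law of large numbers, this is $N^{-1-\Omega(1)}$ with probability $1-o(1)$. Take a union bound over $j$, and the smallest $\gamma_0$ over $h$.
\end{proof}

Set $\beta=(5/\gamma_0)\log N$, $\tau=(\log N)^{2/3}$ and $\eta=(\log N)^{1/2}$. In head $h$, give position $j$ the score
\begin{equation}\label{eq:score}
\beta\sum_{l\in Q_h}\ip{\omega_{t_l}}{\omega_j}-\tau\sum_{e:\,h(e)=h}e\,\ip{\omega_{t_{l(e)}}}{\omega_j}+\eta\,\zeta_{11}\ip{w_h}{x_j}.
\end{equation}
The sign $\zeta_{11}$ is a multiple of one coordinate of $z_i$. We need it because $z_i$ has no constant coordinate. The score is thus a bilinear form in $(z_i,z_j)$, with norm $\mathrm{polylog}(N)$.

For distinct $l,l'\in Q$, let $\Gamma_{ll'}=d_e^{-1/2}\sum_c\zeta_{lc}\zeta_{l'c}$, so that $\E\Gamma_{ll'}^2=1$. Write $\alpha_e=\alpha_{h(e),t_{l(e)}}$, and define $\Lambda_e$ by
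\[
\alpha_e=\exp(-e\tau+\eta\Lambda_e).
\]

\begin{lemma}\label{lem:weights}
With probability $1-o(1)$, each head $h$ puts total weight at most $1/N$ outside $\{t_l:l\in Q_h\}$. Moreover, $\Lambda_e-\Lambda^0_e\to0$ in probability, where for $h=h(e)$ and $l=l(e)$,
\begin{equation}\label{eq:Lambda}
\Lambda_e^0=\zeta_{11}\ip{w_h}{X_l-X_h}+\frac5{\gamma_0\sqrt\kappa}\Big(\sum_{l'\in Q_h\setminus\{l\}}\Gamma_{ll'}-\sum_{l'\in Q_h\setminus\{h\}}\Gamma_{hl'}\Big).
\end{equation}
\end{lemma}

\begin{proof}
With probability $1-o(1)$, we have $\max_j|\ip{w_h}{x_j}|\le2\sqrt{\log N}$, and the score of $t_h$ is at least $\beta-o(\log N)$. By Lemma~\ref{lem:select}, every position outside $\{t_l:l\in Q_h\}$ then scores at most $\beta-3\log N+O(\tau)$. This proves the first claim.

Expanding \eqref{eq:score} and using $\beta/(\eta\sqrt{d_e})\to5/(\gamma_0\sqrt\kappa)$ and $\tau/\sqrt{d_e}=o(\eta)$, we get
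\[
\log(\alpha_e/\alpha_{h,t_h})=-e\tau+\eta\Lambda_e^0+o_{\PP}(\eta).
\]
Since $\eta=o(\tau)$, it follows that $\alpha_{h,t_h}\to1$ in probability, which gives the second claim.
\end{proof}

\subsection{The Feedforward Layer}

We regard $\zeta=(\zeta_{lc})$ as a sign matrix with rows indexed by $Q$. Let $F_0=[f_0]$ for a constant $f_0$. Call a sign matrix \emph{complete} if every vector in $\{\pm1\}^Q$ occurs among its columns in $F_0$. A complete matrix has distinct rows on $F_0$. Write $X_{1:H}=(X_1,\dots,X_H)\in\R^{Hd}$. The network is assembled from terms
\begin{equation}\label{eq:term}
\psi(\ip u{X_{1:H}}+b)\cdot\ind[\Lambda_e<v_e\text{ for all }e]\cdot\ind[\zeta=\zeta^0\text{ on the columns }F].
\end{equation}
Here $\psi$ is continuous, piecewise linear and compactly supported, and $\psi,u,b,v$ do not depend on $N$. The set $F\supseteq F_0$ has bounded size, and $\zeta^0\in\{\pm1\}^{Q\times F}$ is complete.

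\begin{lemma}\label{lem:gate}
For each term \eqref{eq:term} there is an affine function $L$ of $o$, with coefficients at most $\sqrt{d_e}\exp(O(\tau))$, such that $\psi(L)$ differs from \eqref{eq:term} by $O(\exp(-\sqrt\eta))$ whenever the following hold:
\begin{enumerate}
\item[(i)] $\zeta$ is complete, and $\|X\|,\|\Lambda\|=O(1)$;
\item[(ii)] the first claim of Lemma~\ref{lem:weights} holds, and $\max_j\|x_j\|\le\log N$;
\item[(iii)] $|\Lambda_e-v_e|\ge\eta^{-1/2}$ for all $e$.
\end{enumerate}
The bounds are uniform in $F$ and $\zeta^0$.
\end{lemma}

\begin{proof}
The data block of $o_h$ is $X_h+O(\exp(-\tau/2))$. After scaling by $\sqrt{d_e}$, the positional block of $o_h$ has coordinates
\begin{equation}\label{eq:P}
P_{hc}=\sum_j\alpha_{hj}\xi_{jc}=\zeta_{hc}+\sum_{e:\,h(e)=h}\alpha_e(\zeta_{l(e),c}-\zeta_{hc})+O(1/N).
\end{equation}
For each edge $e$, choose a column $c_e\in F_0$ in which $\zeta^0$ equals $-1$ in row $l(e)$ and $+1$ elsewhere. Define
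\[
\hat\alpha_e=\frac{1-P_{h(e),c_e}}2,\qquad D_{hc}=P_{hc}-\zeta^0_{hc}-\sum_{e:\,h(e)=h}\hat\alpha_e(\zeta^0_{l(e),c}-\zeta^0_{hc})\quad(h\in[H],\ c\in F).
\]
Thus $\hat\alpha_e\in[0,1]$ is the attention that head $h(e)$ pays to positions whose bit $c_e$ is $-1$. List the $O(1)$ quantities $D_{hc}$ as $D_1,D_2,\dots$, put $M=\exp((2K+3)\tau)$, and set
\[
A=\sum_e\hat\alpha_e\exp(e\tau-\eta v_e),\qquad D=\sum_sM^sD_s,\qquad L=\ip u{\text{data blocks of }o}+b+A+D.
\]
For large $N$ we have $0\le A\le\exp((K+1)\tau)$.

By \eqref{eq:P}, each $D_s$ is a combination of $1,\alpha_1,\dots,\alpha_K$ with bounded integer coefficients, plus $O(1/N)$. Call $D_s$ \emph{null} if all these coefficients vanish. By (i), consecutive terms of $1,\alpha_1,\dots,\alpha_K$ have ratio $\exp(-\tau+O(\eta))$. So if $D_s$ is not null, then $\exp(-(K+1)\tau)\le|D_s|\le O(1)$. If all $D_s$ are null, then $|D|\le N^{-1+o(1)}$. We consider three cases.

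\emph{Case 1: $\zeta=\zeta^0$ on $F$.} Then $\hat\alpha_e=\alpha_e+O(1/N)$ and all $D_s$ are null, so
\[
A+D=\sum_e\exp(\eta(\Lambda_e-v_e))+O(N^{-1/2}).
\]
By (iii), this is $O(\exp(-\sqrt\eta))$ if $\Lambda_e<v_e$ for all $e$. Otherwise it tends to infinity, and $\psi(L)=0$. Both outcomes agree with \eqref{eq:term}.

\emph{Case 2: some $D_s$ is not null.} By Case 1, $\zeta\ne\zeta^0$ on $F$. The last such $s$ dominates $D$, and $|D|\ge\frac12\exp((K+2)\tau)$. Hence $|A+D|\to\infty$ and $\psi(L)=0$.

\emph{Case 3: all $D_s$ are null, but $\zeta\neq\zeta^0$ on $F$.} Say that the tokens \emph{above} an edge $e$ are $h(e)$ and the tokens $l(e')$ with $e'<e$ and $h(e')=h(e)$. If some token above some edge $e$ has bit $-1$ in column $c_e$, then $\hat\alpha_e\ge\exp(-(e-1)\tau-O(\eta))$. As all terms of $A$ are nonnegative, $A\to\infty$ and $\psi(L)=0$, as required.

Suppose there is no such token. Fix a head $h$, and let $e,e'$ range over its edges. Then $\hat\alpha_e=\sum_{e'\ge e}\epsilon_{ee'}\alpha_{e'}+O(1/N)$, where $\epsilon_{ee'}=\ind[\zeta_{l(e'),c_e}=-1]$. Since $D_{hc}$ is null, comparing coefficients gives, for all $c\in F$,
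\[
\zeta_{hc}=\zeta^0_{hc},\qquad \zeta_{l(e'),c}-\zeta_{hc}=\sum_{e\le e'}\epsilon_{ee'}(\zeta^0_{l(e),c}-\zeta^0_{hc}).
\]
Evaluate the second identity at a column where $\zeta^0$ is $+1$ in row $h$ and $-1$ elsewhere. This shows $\sum_{e\le e'}\epsilon_{ee'}\le1$. The sum is not zero, because rows $l(e')$ and $h$ of $\zeta$ differ on $F$. So on $F$, row $l(e')$ of $\zeta$ equals row $l(\varphi(e'))$ of $\zeta^0$ for some edge $\varphi(e')\le e'$ of head $h$. The rows of $\zeta$ are distinct, so $\varphi$ is injective, and is therefore the identity. As this holds for every head, $\zeta=\zeta^0$ on $F$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:approx}
Let $\tilde g$ be continuous with $|\tilde g|\le B$, and let $\delta>0$. For large $N$ there is a Transformer with clipping level $B$, width $\mathrm{polylog}(N)$ and norm $\exp(O(\tau))\,\mathrm{polylog}(N)$ such that $|\hat y_i-\tilde g(\mathcal M(X))|\le2\delta$ with probability at least $1-3\delta$.
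\end{proposition}

\begin{proof}
Solving \eqref{eq:Lambda} for $\ip{w_h}{X_l}$ gives $\tilde g(\mathcal M(X))=\Phi_{\zeta_{11}}(X_{1:H},\Lambda^0,\Gamma)$, where $\Phi_{+1}$ and $\Phi_{-1}$ are continuous and do not depend on $N$. Choose a compact box, independent of $N$, that contains $(X,\Lambda^0,\Gamma)$ and $(X,\Lambda,\Gamma)$ with probability at least $1-\delta$. On this event, replacing $\Lambda^0$ by $\Lambda$ changes $\Phi_{\pm1}$ by $o_{\PP}(1)$. Choose $f_0$ so that $\zeta$ is complete with probability at least $1-\delta$.

On the box, each $\Phi_{\pm1}$ is uniformly within $\delta$ of a finite linear combination of products
\[
\psi(\ip u{X_{1:H}}+b)\cdot\ind[\Lambda_e<v_e\text{ for all }e]\cdot(\text{a monomial in }\Gamma).
\]
To see this, first approximate by a polynomial. Monomials in $\Lambda$ are uniform limits of step functions on grids, which are combinations of the stated indicators. Monomials in $X_{1:H}$ are uniform limits of two-layer ReLU networks, since these are dense in the continuous functions on a compact set \cite{LLPS}. On a bounded range, each ReLU agrees with a compactly supported $\psi$.

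A monomial of degree $j$ in $\Gamma$ is a sum of $d_e^j$ functions, each bounded by one and depending on at most $j$ columns of $\zeta$. When $\zeta$ is complete, the product of such a function with $\ind[\zeta_{11}=\pm1]$ is a combination of $O(1)$ indicators $\ind[\zeta=\zeta^0\text{ on }F]$. Here $F$ consists of $F_0$ and those columns, and $\zeta^0$ is complete. The approximation is therefore a sum of $\mathrm{polylog}(N)$ terms \eqref{eq:term} with bounded coefficients, involving only $O(1)$ choices of $(\psi,u,b,v)$.

Replace each term by the function $\psi(L)$ of Lemma~\ref{lem:gate}, which takes $O(1)$ neurons. Condition (i) holds on the events above, and (ii) holds with probability $1-o(1)$. So does (iii), because $\Lambda_e-\Lambda^0_e\to0$ in probability and $\Lambda_e^0$ is Gaussian with variance $2$ given the encodings. The total error of the replacement is $\mathrm{polylog}(N)\exp(-\sqrt\eta)=o(1)$. Clipping to $[-B,B]$ can only reduce the distance to $\tilde g$.
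\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:gen}

Choose a bounded continuous $\tilde g$ such that $\tilde g(\mathcal M(X))$ is as close to $g^*$ in $L^2$ as we wish, and let $B\ge\sup|\tilde g|$. Averaged over prompts, positions and encodings, the network of Proposition~\ref{prop:approx} satisfies
\[
\E(\hat y_i-\tilde g(\mathcal M(X)))^2\le4\delta^2+4B^2(3\delta+q^2/N).
\]
Take $\delta$ small, and apply Markov's inequality and the triangle inequality. With probability at least $1-\varepsilon/2$ over the encodings, this network has risk at most $\E(g-g^*)^2+\varepsilon/2$. For a suitable $C\ge1$ and large $N$, it has width at most $m$ and norm at most $R$.

For the estimation error, fix any encodings. The number of parameters is $p=O(md_e+d_e^2)$. Let $\ell_\Theta=\hat y_i^2-2\hat y_iy_i$, which differs from the squared loss by a term that does not depend on $\Theta$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. With $Z=1+\max_j\|z_j\|$, we therefore have on the ball of radius $R\le N$
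\[
|\ell_\Theta-\ell_{\Theta'}|\le O\big((B+|y_i|)R^2Z^3\big)\|\Theta-\Theta'\|.
\]
The ball has an $N^{-3}$-net of log-cardinality $O(p\log N)$. Since $\E[(B+|y_i|)Z^3]=\mathrm{polylog}(N)$, passing to the net costs $o(1)$ in expectation. On the net, use symmetrization and the maximal inequality for finitely many Rademacher sums, with the square-integrable envelope $|\ell_\Theta|\le B^2+2B|y_i|$. Writing $\hat\E_n$ for the empirical mean, we obtain
\[
\E\sup_{\|\Theta\|\le R}\big|\hat\E_n\ell_\Theta-\E\ell_\Theta\big|=O\Big(\sqrt{\frac{p\log N}n}\Big)+o(1)=o(1).
\]
By Markov's inequality, for large $N$ and with probability at least $1-\varepsilon/2$, the risk of $\hat\Theta$ is within $\varepsilon/2$ of the best risk in the ball. Both claims now follow from \eqref{eq:target}. \qed

\subsection{Proof of Proposition~\ref{prop:small}}

Use the same construction with $\tau=(\log\log N)^{2/3}$ and $\eta=(\log\log N)^{1/3}$. Lemma~\ref{lem:select} holds in both cases; in (b) its proof applies because $J_r>0$ and $d_e/\log N\to\infty$. The first claim of Lemma~\ref{lem:weights} follows as before.

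In case (a), each head has at most one edge, and the first term of \eqref{eq:score} is exactly equal on its two selected positions. In case (b), that term differs between selected positions by $O_{\PP}(\beta/\sqrt{d_e})=O_{\PP}(1)=o_{\PP}(\eta)$. In both cases, Lemma~\ref{lem:weights} holds with $\Lambda_e^0=\zeta_{11}\ip{w_h}{X_l-X_h}$.

The proof of Lemma~\ref{lem:gate} uses only $\eta\to\infty$, $\eta=o(\tau)$ and $\tau=o(\log N)$. The functions $\Phi_{\pm1}$ no longer depend on $\Gamma$, so Proposition~\ref{prop:approx} needs only $O(1)$ terms, each with error $o(1)$. The norm is $\exp(O(\tau))\,\mathrm{polylog}(N)=\mathrm{polylog}(N)$. Finally, $p\log N=O(\log^5N)=o(n)$, so the estimation bound is unchanged. \qed

\section{Auxiliary Lemmas}

The first lemma is the standard tilting bound for halfspaces; compare \cite{DFM}.

\begin{lemma}\label{lem:tilt}
For each $\theta\in(0,1)$ there is $C_\theta$ with the following property. If every coordinate of $v$ lies in $\{\pm1\}\cup[-1+\theta,1-\theta]$, then for all $a\in\R^{d_e}$,
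\[
\pi(a,v)\ge\exp\Big(-\sum_cI(v_c)-C_\theta\sqrt{d_e}\Big).
\]
\end{lemma}

\begin{proof}
Let $\PP_v$ be the product law on the cube with mean $v$, and let $Y=\ip a{\xi-v}$. Under $\PP_v$, each coordinate is deterministic or has variance at least $\theta$. Hence $\E_vY=0$ and $\E_vY^4\le(3+4/\theta)(\E_vY^2)^2$. If $Y$ is not almost surely zero, H\"older's inequality gives
\[
\PP_v(Y\ge0)\ge\frac{(\E_v|Y|)^2}{4\E_vY^2}\ge\frac{(\E_vY^2)^2}{4\E_vY^4}\ge\frac1{12+16/\theta}=:p_\theta.
\]
The bound $\PP_v(Y\ge0)\ge p_\theta$ is trivial otherwise. Under $\PP_v$, the log-likelihood ratio $\sum_c\log(1+v_c\xi_c)$ against the uniform law has mean $\sum_cI(v_c)$ and variance $O_\theta(d_e)$. By Chebyshev's inequality, it is at most its mean plus $O_\theta(\sqrt{d_e})$ with probability at least $1-p_\theta/2$. Changing measure on the intersection of this event with $\{Y\ge0\}$ proves the lemma.
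\end{proof}

\begin{lemma}\label{lem:J}
The sequence $J_r$ is nonincreasing, $J_2=\frac12\log2$, and $\frac1{2r}\le J_r\le\frac1{2r}+\frac3{5r^2}$. Consequently $2r-2.4\le1/J_r\le2r$ and $|k-\kappa/2|<1.2$.
\end{lemma}

\begin{proof}
Monotonicity follows from Jensen's inequality, and $J_2=\sup_\lambda\{\lambda-\frac12\log\cosh2\lambda\}=\frac12\log2$. The lower bound follows from $\log\cosh x\le x^2/2$. For the upper bound, apply $xv-\log\cosh x\le I(v)$ with $x=\lambda S_r$ and $v=S_r/r$. This gives $J_r\le\E I(S_r/r)$. Since
\[
I(v)=\sum_{j\ge1}\frac{v^{2j}}{2j(2j-1)}\le\frac{v^2}2+\frac{v^4}5\qquad\text{and}\qquad\E S_r^4\le3r^2,
\]
the bound follows. The last claim uses $1/J_k<\kappa<1/J_{k+1}$.
\end{proof}

\end{document}
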